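# The cost of making almost-invariant sets of black-box systems explicit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much data and memory are needed to describe an $\epsilon$ almost-invariant set of a discrete-time black-box system when each membership test may simulate at most $m$ steps. The constraint set is a cube of dimension $n\ge2$ with the uniform measure. Distances between trajectories, in the maximum norm, grow by a factor of at most $CL^t$, where $L>1$. The set must cover the maximal invariant set of a concentric cube of relative volume $v<1$. For $m=\lfloor\mu/\epsilon\rfloor$ with $0\le\mu<v$, we prove that the worst-case numbers of samples and of stored bits are both $L^{n(v-\mu+o(1))/\epsilon}$ as $\epsilon\to0$, provided that $C>3$ or $L$ is an odd integer. In the remaining cases, the exponent is determined within a factor of three. The lower bound holds for adaptive sampling and globally asymptotically stable systems. The upper bound is attained by a nearest-neighbor procedure. If $v=1$ and $\mu<1$, no finite amount of data suffices once $\epsilon$ is small.

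## I. Introduction

Invariant sets certify that a dynamical system satisfies its constraints at all times [2]. When a model is available, the largest such set is obtained from the sets $O_k$ of initial states that satisfy the constraints for $k$ steps [3].

For black-box systems, Wang and Jungers [1] adapt the notion of almost invariance [4] and ask only that the states leaving the set in one step have measure at most $\epsilon$. Their method has two phases. The first finds an $\epsilon$ almost-invariant $O_k$ with a number of simulations polynomial in $1/\epsilon$. This set is implicit, since every membership test requires a new simulation. The second phase therefore replaces it by explicit nearest-neighbor sets. The guarantee for that phase compares these sets with $O_k$, and does not bound the mass that leaves them. This raises the question studied here: what does it cost to remove the simulator from the membership test, fully or in part, while keeping almost invariance?

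Several later methods produce explicit sets from data. Korda [5] bounds the volume error of a linear programming approximation in terms of a system-dependent modulus. Strong et al. [6] give sample bounds for exactly invariant sets when a contractive convex set exists. Dietrich et al. [7] fit level sets and certify their one-step escape probability a posteriori. The exchange between offline computation and online simulation is discussed qualitatively in [8]. The closest lower bound that we know is due to Liu et al. [9], who show that recovering a reachable set in Hausdorff distance takes a number of independent samples exponential in the dimension and the prescribed horizon. In our problem, no horizon is prescribed, errors are measured in probability, and the output need not approximate any particular set.

Our contribution is to determine this cost for systems on a cube whose trajectories separate at rate at most $CL^t$. Suppose that the set must cover the maximal invariant set of a smaller concentric cube of relative volume $v$. If $C>3$ or $L$ is an odd integer, then for $m=\lfloor\mu/\epsilon\rfloor$ with $\mu<v$ the optimal worst-case number $N$ of samples satisfies
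$$m+\frac{\log_L N}{n}=\frac{v+o(1)}{\epsilon}.$$
To leading order in the exponent, one online simulation step is thus worth a factor $L^n$ of offline data. The same law governs memory, even for a designer who knows the system. For every $C\ge1$ and $L>1$, explicit sets have a cost exponential in $1/\epsilon$, even if they may miss a part of the invariant set of any fixed measure less than $v$. To our knowledge, these are the first lower bounds for this problem.

The lower bound uses a tower of the kind familiar from Rokhlin's lemma, and the principle that a flow bounds every cut from below. We hide a sum of random digits along each trajectory and apply a direct product argument for decision trees with advice. Such arguments appear in [11]; see [12] for the passage from many instances to advice, and [13] for a similar count of parity blocks.

Section II defines the costs. Section III proves the lower bounds. Section IV gives the identification procedure and the exact exponents, and Section V concludes.

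We write $\|\cdot\|$ for the maximum norm and $\operatorname{dist}$ for the associated distance. We set $s_+=\max\{s,0\}$ and $\operatorname{sat}(s)=\max\{-1,\min\{s,1\}\}$. Asymptotic notation refers to $\epsilon\to0$ with the other constants fixed.

## II. Preliminaries

Consider the system $x(t+1)=f(x(t))$ on $\mathbb R^n$, $n\ge2$, with solution $\phi(t,x)$. The constraint set is $X=[-1,1]^n$, and $\mathbb P$ is the uniform probability measure on $X$. For $C\ge1$ and $L>1$, let $\mathcal F(C,L)$ be the class of maps $f$ with
$$\|\phi(t,x)-\phi(t,x')\|\le CL^t\|x-x'\|\qquad\text{for all }t\ge0,\ x,x'\in\mathbb R^n.$$
Such bounds are standard in simulation-based verification [10]. The class $\mathcal F(1,L)$ consists of the $L$-Lipschitz maps. We put
$$\kappa=\begin{cases}1&\text{if }C>3\text{ or }L\text{ is an odd integer},\\3&\text{otherwise.}\end{cases}$$

Let $O_k=\{x:\phi(t,x)\in X,\ 0\le t\le k\}$. Fix $b\in(0,1]$, $\alpha\in[0,1)$ and $\beta\in(0,1)$, and define
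$$O^b_\infty=\{x:\phi(t,x)\in bX\text{ for all }t\ge0\},\qquad v=b^n,\qquad v_\alpha=v(1-\alpha^{1/3})^3.$$

**Definition 1.** The *leakage* of a Borel set $Z\subseteq X$ is $\Lambda(Z)=\mathbb P\{x\in Z:f(x)\notin Z\}$. As in [1], $Z$ is *$\epsilon$ almost-invariant* if $\Lambda(Z)\le\epsilon$. It is *admissible* if, in addition, $\mathbb P(O^b_\infty\setminus Z)\le\alpha v$.

The second condition is needed because the empty set has no leakage.

**Definition 2.** An *$m$-query test* is a deterministic procedure that takes $x\in X$, evaluates $f$ at no more than $m$ adaptively chosen points of $\mathbb R^n$, and accepts or rejects $x$. The accepted set is required to be Borel. The test is admissible for $f$ if this set is.

Explicit sets are the $0$-query tests, while $O_k$ is given by a $k$-query test.

**Definition 3.** The *data cost* $N(\epsilon,m)$ is the least integer $N\ge1$ such that some randomized algorithm, using at most $N$ adaptive evaluations of $f$, returns an admissible $m$-query test with probability at least $1-\beta$ for every $f\in\mathcal F(C,L)$. The *memory cost* $B(\epsilon,m)$ is the least integer $B\ge1$ such that some list of $2^B$ $m$-query tests contains an admissible test for every $f\in\mathcal F(C,L)$. A cost is infinite if no such integer exists.

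All our upper bounds rest on the following observation.

**Lemma 1.** *Let $X\supseteq Z_0\supseteq\dots\supseteq Z_H$ be Borel sets with $f(Z_{k+1})\subseteq Z_k$ and $\mathbb P(Z_0)\le(H-1)\epsilon$. Draw*
$$N_0=\lceil2H^2\epsilon^{-2}\ln(2H/\beta)\rceil$$
*independent points from $\mathbb P$, and let $k<H$ minimize the empirical leakage of $Z_k$. Then $\Lambda(Z_k)\le\epsilon$ with probability at least $1-\beta$.*

**Proof of Lemma 1:** A point of $Z_k$ whose image is outside $Z_k$ is not in $Z_{k+1}$. Hence $\sum_{k<H}\Lambda(Z_k)\le\mathbb P(Z_0)$, and the smallest leakage is at most $\epsilon-\epsilon/H$. By Hoeffding's inequality, all $H$ estimates have error at most $\epsilon/(2H)$ with probability at least $1-\beta$. $\square$

## III. Main results

In this section, $0\le\mu<v_\alpha$ and $m=\lfloor\mu/\epsilon\rfloor$. We construct systems in which safe and unsafe initial states are finely mixed, so that a test accepting the former must also accept many of the latter. The unsafe states then leave $X$ in a stream that carries more than $\epsilon$ of mass per step, wherever it is cut.

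### A. A family of stable systems

Fix $0<\sigma<(v_\alpha-\mu)/\kappa$. Choose a rational $p\in(\alpha^{1/3},1)$, with denominator $\ell$, and $\mu'>\mu$ such that
$$\mu'+\kappa\sigma<v(1-p)^3.\tag{1}$$
Choose $\theta\in(0,1/2]$ with $1+\theta\le L$ and, if $C>3$, with $3+3\theta/(L-1)\le C$. From now on $\epsilon$ is sufficiently small. Put
$$w=\frac{2b\epsilon}{v(1-p)^2},\qquad\eta=\sqrt\epsilon,\qquad\lambda=1-\epsilon^2,$$
$$J_1=\lceil2bp/w\rceil,\qquad K=\lceil\mu'/\epsilon\rceil,\qquad J=J_1+K,\qquad D=\lceil\sigma/\epsilon\rceil.$$

Starting from $u_0=1$, let $q_i$ be the largest odd integer not exceeding $Lu_i$, and let $u_{i+1}=Lu_i/q_i$. Then $1\le u_i<3$, and $u_i=1$ for all $i$ if $L$ is an odd integer. Moreover,
$$L^t/3\le q_i\cdots q_{i+t-1}=L^tu_i/u_{i+t}\le3L^t.\tag{2}$$
Let $Q=q_0\cdots q_{D-1}$.

*The layers.* Place consecutive closed intervals $I_0,\dots,I_T$ on the real line, starting at $-b$, with the following lengths $w_j$.

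- For $j\le J$, let $w_j=w$.
- For $1\le i\le D$, let $w_{J+i}=w$ if $C>3$, and $w_{J+i}=wu_i$ if $C\le3$.
- After that, let $w_{j+1}=(1+\theta)w_j$, and stop at the first index $T$ with $W:=w_T\ge4w/\eta$.

We have $w_{J+i}\le\kappa w$ for $i\le D$, and the last group has total length $O(W)=O(\sqrt\epsilon)$. The total length of all layers is therefore at most
$$2b\Big(p+\frac{\mu'+\kappa\sigma}{v(1-p)^2}\Big)+o(1).$$
By (1), the layers lie in $[-b,b]$. Also, $T=O(1/\epsilon)$. Each layer carries an increasing affine coordinate $y\in[0,1]$.

*The scalar map.* For odd $q$, let $\zeta_q(y)=\operatorname{dist}(qy,2\mathbb Z)$. This map of $[0,1]$ fixes both endpoints, preserves Lebesgue measure, and satisfies $\zeta_q\circ\zeta_{q'}=\zeta_{qq'}$.

For $j<T$, let $g$ map $I_j$ onto $I_{j+1}$. In the coordinates $y$, it is $\zeta_{q_i}$ on the *folding layers* $I_{J+i}$, $0\le i<D$, and the identity on the other layers. To the left of $I_0$, let $g(s)=s+w$. Finally, let $a$ be the midpoint of $I_T$, put $a'=a+pW/2$, and set
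$$g(s)=2a-s\quad(a-W/2\le s\le a),\qquad g(s)=s+\eta(s-a')_+\quad(s\ge a).$$
The map $g$ is continuous, $g(s)\ge s$ everywhere, and $g(s)-s=O(\sqrt\epsilon)$ uniformly for $s\le1$.

*The hidden digits.* Write $x=(s,z)\in\mathbb R\times\mathbb R^{n-1}$. For $j\le J$, let $Y_j=I_j\times\lambda^j[-b,b]^{n-1}$. Divide every side of $Y_j$ into $R=\lfloor\epsilon^2Q\rfloor$ equal parts. This gives $M=R^n$ cells $Y_{j,c}$, labelled so that
$$\Psi(s,z)=(s+w,\lambda z)$$
maps $Y_{j,c}$ onto $Y_{j+1,c}$. The cells with label $c$ form *column* $c$.

Take digits $\xi_{j,c}\in\{0,\dots,\ell-1\}$ for $J_1\le j<J$ and all $c$. On the corresponding cells, set
$$\nu(x)=\min\Big\{\frac{w\,\xi_{j,c}}{\ell Q},\ \theta\operatorname{dist}(x,\partial Y_{j,c})\Big\},\qquad x\in Y_{j,c},$$
and set $\nu=0$ elsewhere. This function is $\theta$-Lipschitz and takes values in $[0,w/Q]$.

The system is $f_\xi(s,z)=(F(s,z),\lambda z)$, where
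$$F(s,z)=\begin{cases}\min\{g(s)+\nu(s,z),\ s+\theta(\|z\|-w)\}&\text{if }\|z\|\ge w,\\ s-\theta(w-\|z\|)\operatorname{sat}(s)&\text{if }\|z\|\le w.\end{cases}\tag{3}$$
Both expressions equal $s$ when $\|z\|=w$. The value of $f_\xi$ at any given point depends on at most one digit.

**Lemma 2.** *Every $f_\xi$ belongs to $\mathcal F(C,L)$ and is globally asymptotically stable at the origin.*

**Proof of Lemma 2:** Every trajectory eventually stays in $\{\|z\|\le w/2\}$. There $F=s-\gamma\operatorname{sat}(s)$ with $\gamma\in[\theta w/2,\theta w]\subset(0,1)$, so $|s|$ and $\|z\|$ decrease to zero. This proves stability and global attraction.

Suppose that $C\le3$. The slopes of $g$ on the folding layers are $\pm q_iu_{i+1}/u_i=\pm L$, and its other slopes have modulus at most $1+\theta$. On the layers that carry digits, its slope is $1$. Hence $g+\nu$ is $L$-Lipschitz. The other two expressions in (3) are $(1+\theta)$-Lipschitz on their domains. Taking minima and joining the two regions preserves the bound, so $f_\xi$ is $L$-Lipschitz.

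Suppose now that $C>3$, and fix the initial value of $z$. Each step acts on $s$ by a continuous piecewise affine map with finitely many pieces and nonzero slopes. For all but finitely many initial values of $s$, the first $t$ steps therefore avoid all breakpoints and layer endpoints. Call a step a *fold* if $\|z\|>w$, $s$ is in a folding layer, and $F=g$ near $s$. Every other step has slope of modulus at most $1+\theta\le L$.

Consider the $t'$ steps from the first fold to the last. During them, $s$ is nondecreasing, stays in the folding layers, and advances by at most one layer per step. Each fold moves it to the next layer, and each other step has slope $1$. By (2), the product of these $t'$ slopes has modulus at most $3L^{t'}$. Thus $s(t)$ is a $3L^t$-Lipschitz function of $s(0)$.

The function $F$ is $\theta$-Lipschitz in $z$. Replacing the sequence $(\lambda^iz)_i$ by $(\lambda^iz')_i$ one term at a time, beginning with the first, changes $s(t)$ by at most
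$$\sum_{i<t}3L^{t-1-i}\theta\|z-z'\|\le\frac{3\theta}{L-1}L^t\|z-z'\|.$$
The choice of $\theta$ now gives $f_\xi\in\mathcal F(C,L)$. $\square$

### B. The leakage of an arbitrary set

Let $U_0$ consist of the points $(s,z)\in Y_0$ such that

- (a) the distance to the boundary of their cell is at least $2(K+1/\theta)w/Q$;
- (b) $\|z\|\ge\epsilon^{1/3}$;
- (c) $\operatorname{dist}(Qy+i/\ell,\mathbb Z+\tfrac12)\notin[\tfrac p2-\epsilon,\tfrac p2+\epsilon]$ for every integer $i$.

The cells have sides of length at least $w/R$. Conditions (a) and (c) therefore remove a fraction $O(\epsilon)$ of $Y_0$, and (b) removes a fraction $o(1)$. Put $U_j=\Psi^j(U_0)$ and $U=\bigcup_{j<J_1}U_j$. Since $\mathbb P(Y_0)=\epsilon/(1-p)^2$ and $\lambda^{O(1/\epsilon)}\to1$,
$$\mathbb P(U)=pv+o(1),\qquad J_1=(1+o(1))\,pv(1-p)^2/\epsilon.\tag{4}$$

Let $\Sigma_c=\sum_j\xi_{j,c}$. Define $G=G_\xi$ as the set of points of $U$ whose column $c$ and coordinate $y$ satisfy
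$$\operatorname{dist}(Qy+\Sigma_c/\ell,\ \mathbb Z+\tfrac12)\le p/2.\tag{5}$$
The estimates below are uniform in $\xi$ and $Z$.

**Lemma 3.** *For the system $f_\xi$, we have $G\subseteq O^b_\infty$. Moreover, for every Borel set $Z\subseteq X$ and every $j<J_1$,*
$$\mathbb P\big((Z\cap U_j)\setminus G\big)\le(1+o(1))\,\Lambda(Z).$$

**Proof of Lemma 3:** Let $t_0=T+1+\lceil\log_{1+\eta}(3/(\epsilon W))\rceil=O(1/\epsilon)$. Up to time $t_0$, a trajectory from $U$ has $\|z\|\ge\epsilon^{1/3}/2$. Since $g(s)-s+\nu=O(\sqrt\epsilon)$ in $X$, the minimum in (3) equals $g+\nu$ until that time, as long as the trajectory remains in $X$.

Until it reaches $Y_J$, the trajectory differs from that of $\Psi$ by at most $Kw/Q$. By (a), it stays in its column $c$, at distance at least $w/(\theta Q)$ from the cell boundaries. Each digit therefore shifts it by exactly $w\xi_{j,c}/(\ell Q)$. It enters $I_J$ with coordinate $y'=y+\Sigma_c/(\ell Q)$, and $I_T$ with coordinate $\zeta_Q(y')$. At that moment,
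$$|s-a|=W\,|\zeta_Q(y')-\tfrac12|=W\operatorname{dist}(Qy',\mathbb Z+\tfrac12).$$

If the initial point is in $G$, the next value of $s$ lies in $[a,a']$. It stays there while $\|z\|\ge w$, and $|s|$ decreases afterwards. This proves $G\subseteq O^b_\infty$.

Otherwise, (c) shows that $s-a'>\epsilon W$ after the next step. This difference is then multiplied by $1+\eta$ at each step, so the trajectory leaves $X$ by time $t_0$.

We now follow the mass of $A=U_j\setminus G$ until it leaves $X$. Fix the initial value of $z$ and transport Lebesgue measure on the corresponding slice of $A$. For $j+t\le T$, its density at time $t$ is at most $(w/w_{j+t})\mathbf 1_{I_{j+t}}$. Indeed, up to layer $J$ the parts in different columns are translated without overlap, and afterwards $g$ maps the uniform distribution on each layer to that on the next.

On $I_T$, this bound is at most $\eta/4$. The next step is at most two-to-one and does not contract. At time $T-j+1+i$, $i\ge0$, the density is therefore at most $\frac\eta2(1+\eta)^{-i}\mathbf 1_{\{s>a'\}}$. The sum of the densities over all times is at most $1$ almost everywhere, since
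$$\frac\eta4+\frac\eta2\sum_{i\ge0}(1+\eta)^{-i}=\frac\eta4+\frac{1+\eta}2\le1.$$

The contraction of $z$ multiplies densities by at most $\lambda^{-nt_0}=1+o(1)$. Hence, for every Borel set $E\subseteq X$,
$$\sum_{t\ge0}\mathbb P\{x\in A\cap O_t:\phi(t,x)\in E\}\le(1+o(1))\,\mathbb P(E).$$
Take $E=\{x\in Z:f_\xi(x)\notin Z\}$. Every trajectory from $A\cap Z$ visits $E$ before it first leaves $X$, so the left side is at least $\mathbb P(A\cap Z)$. $\square$

It follows that an admissible set must distinguish $G$ from the rest of $U$. We measure this by
$$\Delta_\xi(Z)=\mathbb P(Z\cap G)-p\,\mathbb P(Z\cap U).$$

**Lemma 4.** *If $|\Delta_\xi(Z)|\le2\epsilon$ and $|\Delta_\xi(X)|\le2\epsilon$, then $Z$ is not admissible for $f_\xi$.*

**Proof of Lemma 4:** Suppose that $\mathbb P(O^b_\infty\setminus Z)\le\alpha v$. By Lemma 3,
$$\alpha v\ge\mathbb P(G\setminus Z)=p\,\mathbb P(U\setminus Z)+\Delta_\xi(X)-\Delta_\xi(Z).$$
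Together with (4), this gives
$$\mathbb P\big((Z\cap U)\setminus G\big)=(1-p)\mathbb P(Z\cap U)-\Delta_\xi(Z)\ge(1-p)\,pv\Big(1-\frac\alpha{p^2}\Big)-o(1).$$
Summing the inequality of Lemma 3 over $j<J_1$ and using (4) again, we obtain
$$\Lambda(Z)\ge\Big(\frac{1-\alpha/p^2}{1-p}-o(1)\Big)\epsilon.$$
The fraction exceeds $1$ because $\alpha<p^3$. Thus $\Lambda(Z)>\epsilon$. $\square$

### C. Lower bounds on data and memory

Let the digits now be independent and uniform. Put $\tau=1-\mu/\mu'>0$, so that $m\le(1-\tau)K$, and let
$$h=\lfloor\epsilon^{3/\tau}M/2\rfloor.$$

**Lemma 5.** *Fix an $m$-query test, and let $Z_\xi$ be its accepted set for $f_\xi$. Then $\Pr_\xi\{|\Delta_\xi(Z_\xi)|>\epsilon\}\le e^{-h}$.*

**Proof of Lemma 5:** For $x\in U$, let $\chi_x(\xi)=\mathbf 1_{G_\xi}(x)-p$. This function depends only on the $K$ digits in the column $c$ of $x$. By (c), exactly $p\ell$ residues of $\Sigma_c$ modulo $\ell$ satisfy (5). Hence $\chi_x$ averages to zero over any one of these digits when the others are held fixed. We have
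$$\mathbb E\,\Delta_\xi(Z_\xi)^{2h}=\int_{U^{2h}}\mathbb E\Big[\prod_{i=1}^{2h}\mathbf 1_{Z_\xi}(x_i)\prod_{i=1}^{2h}\chi_{x_i}(\xi)\Big]\,d\mathbb P^{2h}.$$

For fixed $x$, the test is a decision tree that reads at most $m$ digits. Expanding over the accepting leaves writes the first product as a sum of terms, each depending on at most $2hm$ digits.

Call an index $i$ *isolated* if no other point of the tuple is in the column of $x_i$. Suppose that more than $2h(1-\tau)$ indices are isolated. Their columns then contain more than $2hm$ digits, so each term omits one of these digits. That digit occurs in exactly one factor $\chi_{x_i}$, and averaging over it gives zero. The integrand therefore vanishes for such tuples.

In every other tuple, at least $2\tau h$ indices are not isolated. At least $\tau h$ points therefore lie in the column of an earlier point. There are at most $4^h$ choices for the set of their indices, and each column has measure at most $1/M$. These tuples thus have measure at most
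$$4^h(2h/M)^{\tau h}\le(4\epsilon^3)^h.$$
The integrand has modulus at most $1$. Markov's inequality now bounds the required probability by $(4\epsilon)^h\le e^{-h}$. $\square$

**Theorem 1.** *Let $0\le\mu<v_\alpha$ and $m=\lfloor\mu/\epsilon\rfloor$. Then*
$$\liminf_{\epsilon\to0}\ \epsilon\log_L\min\{N(\epsilon,m),B(\epsilon,m)\}\ge\frac{n(v_\alpha-\mu)}\kappa.$$
*If a class $\mathcal C_\epsilon$ of Borel subsets of $X$, of VC dimension $r_\epsilon$, contains an admissible set for every $f\in\mathcal F(C,L)$, then*
$$\liminf_{\epsilon\to0}\ \epsilon\log_Lr_\epsilon\ge nv_\alpha/\kappa.$$
*Both statements remain true when $\mathcal F(C,L)$ is restricted to systems that are globally asymptotically stable at the origin.*

**Proof of Theorem 1:** By (2), $\log_Lh=n\sigma/\epsilon-O(\log(1/\epsilon))$. Consider any fixed list of $S$ tests with $m$ queries. Apply Lemma 5 to each of them and to the test that accepts all of $X$. By Lemma 4,
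$$\Pr\nolimits_\xi\{\text{some test in the list is admissible for }f_\xi\}\le(S+1)e^{-h}.\tag{6}$$
For the memory cost, this gives $2^B+1\ge e^h$.

For the data cost, fix the random choices of the algorithm. On the family $\{f_\xi\}$, each evaluation has at most $\ell$ possible answers, so at most $\ell^N$ tests can be returned. Averaging (6) over the random choices gives $\ell^N+1\ge(1-\beta)e^h$. Both costs are therefore at least a constant multiple of $h$. The first claim follows because $\sigma<(v_\alpha-\mu)/\kappa$ was arbitrary.

For the second claim, take $\mu=0$. By Haussler's theorem [14], a class of VC dimension $r$ has $S\le e(r+1)(2e/\epsilon)^r$ members such that every member is within $\epsilon$ of one of them in the distance $\mathbb P(Z\triangle Z')$. Note that $|\Delta_\xi(Z)-\Delta_\xi(Z')|\le\mathbb P(Z\triangle Z')$.

If $(S+1)e^{-h}<1$, Lemma 5 yields a $\xi$ for which $|\Delta_\xi|\le2\epsilon$ on $X$ and on the whole class. By Lemma 4, no member is then admissible for $f_\xi$. Hence $r_\epsilon$ is at least a constant multiple of $h/\ln(1/\epsilon)$, which gives the second claim. The last assertion follows from Lemma 2. $\square$

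If the constraints are not tightened, the situation is more extreme.

**Theorem 2.** *Let $b=1$. If $0\le\mu<(1-\alpha^{1/3})^3$ and $m=\lfloor\mu/\epsilon\rfloor$, then $N(\epsilon,m)=B(\epsilon,m)=\infty$ for all sufficiently small $\epsilon$. If $m\ge1/\epsilon$, both costs are bounded by a polynomial in $1/\epsilon$.*

**Proof of Theorem 2:** The second statement is Lemma 1 with $Z_k=O_k$ and $H=\lceil1/\epsilon\rceil+1$.

For the first, choose $p$ and $\mu'$ as in (1) with $\sigma=0$, and let $Q\ge\epsilon^{-3}$ be an arbitrary integer. Keep only the layers $I_0,\dots,I_J$, and translate them so that $I_J$ ends at $s^*=1-pw/(2Q)$. They lie in $[-1,1]$ by (1). Set $g(s)=s+w$ to the left of $I_J$, set $g(s)=s$ to its right, and let
$$g(s)=s^*+(w/Q)\operatorname{dist}(Qy,\mathbb Z)\qquad\text{on }I_J.$$
This map is $1$-Lipschitz and satisfies $0\le g(s)-s\le2w$. Define $f_\xi$ by (3). The proof of Lemma 2 shows that it is $L$-Lipschitz and globally asymptotically stable.

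Replace $\mathbb Z+\frac12$ by $\mathbb Z$ in (c) and (5). A trajectory from $G$ then moves from $I_J$ into $[s^*,1]$ and remains in $X$ forever. A trajectory from $U\setminus G$ moves from $I_J$ directly out of $X$. Lemma 3 therefore holds with $t_0=J+1$, using only the layers up to $J$. The proofs of Lemmas 4 and 5 are unchanged.

All estimates are uniform in $Q$, so (6) holds for every $Q\ge\epsilon^{-3}$ once $\epsilon$ is small. Letting $Q\to\infty$ makes $h$ arbitrarily large, and both costs are infinite. $\square$

For $b=1$ and $\alpha=0$, about $1/\epsilon$ online steps are thus necessary and sufficient in the worst case, whatever finite amount of data has been collected.

## IV. Invariant set identification

We now show that a nearest-neighbor rule attains the exponent of Theorem 1 when $b<1$, $\alpha=0$ and $\kappa=1$. It differs from the second phase of [1] in two main respects: the constraints used for labelling shrink with the horizon, and the horizon is selected after the sets have been identified.

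### A. Nested outer approximations

Let $b<1$, $0<\epsilon\le1-b$ and $m\ge0$. In this section,
$$D=\max\{0,\lceil v/\epsilon\rceil+1-m\},\qquad H=D+m+1,\qquad\delta=\frac\epsilon{2n(D+1)}.$$
Put $b_k=b+2(D-k)\delta$ and $V_k(x)=\max_{0\le t\le k}\|\phi(t,x)\|$. Given Borel functions $\hat V_0,\dots,\hat V_D$ on $X$, define
$$\begin{aligned}Z_k&=\{x\in X:\hat V_k(x)\le b_k+\delta\},&&0\le k\le D,\\ Z_{D+j}&=\{x:\phi(t,x)\in Z_D,\ 0\le t\le j\},&&j\ge1.\end{aligned}\tag{7}$$

**Lemma 6.** *If $|\hat V_k-V_k|\le\delta$ on $X$ for all $k\le D$, then $Z_0,\dots,Z_H$ contain $O^b_\infty$ and satisfy the hypotheses of Lemma 1.*

**Proof of Lemma 6:** Since $b_{-1}=b+\epsilon/n\le1$, we have
$$\{V_k\le b_k\}\subseteq Z_k\subseteq\{V_k\le b_{k-1}\},\qquad0\le k\le D.$$
The first inclusion gives $O^b_\infty\subseteq Z_k$ for $k\le D$, and the invariance of $O^b_\infty$ extends this to all $k$.

Let $k<D$ and $x\in Z_{k+1}$. Then $V_{k+1}(x)\le b_k$, so both $V_k(x)$ and $V_k(f(x))$ are at most $b_k$. Hence $x$ and $f(x)$ lie in $Z_k$. For $k\ge D$, the same conclusion follows directly from (7). Finally,
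$$\mathbb P(Z_0)\le(b+\epsilon/n)^n\le v+\epsilon\le(H-1)\epsilon.\qquad\square$$

### B. The identification procedure

**Algorithm 1.** Identification with $m$ online steps.

1. Partition $X$ into $M_0=\lceil CL^D/\delta\rceil^n$ equal cubes, and simulate $D$ steps from each center.
2. Let $\hat V_k(x)$ be the value of $V_k$ at the center of the cube containing $x$. Define the sets $Z_k$ by (7).
3. Draw $N_0$ points as in Lemma 1, and simulate $m+1$ steps from each.
4. Return the set among $Z_0,\dots,Z_{D+m}$ with the smallest empirical leakage.

**Theorem 3.** *Let $b<1$, $0<\epsilon\le1-b$ and $f\in\mathcal F(C,L)$. Algorithm 1 returns an $m$-query test. Its accepted set contains $O^b_\infty$, and it is $\epsilon$ almost-invariant with probability at least $1-\beta$. Consequently,*
$$N(\epsilon,m)\le DM_0+(m+1)N_0,\qquad B(\epsilon,m)\le M_0+\lceil\log_2(m+1)\rceil.$$

**Proof of Theorem 3:** For $k\le D$, the function $V_k$ is $CL^D$-Lipschitz, and each cube has radius at most $\delta/(CL^D)$. Lemmas 6 and 1 therefore apply. The $m+1$ steps simulated from a sample $x$ determine whether $x$ and $f(x)$ belong to each candidate set.

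The returned set $Z_k$ is specified by one bit per cube, describing $Z_{\min\{k,D\}}$, and by the integer $(k-D)_+\le m$. This integer is also the number of evaluations needed to test membership. $\square$

In particular, both costs are polynomial in $1/\epsilon$ when $m=\lceil v/\epsilon\rceil$.

### C. The exact exponents

Let $d(\epsilon)$ be the least $d$ such that every $f\in\mathcal F(C,L)$ has an admissible set of the form $\{x\in X:P(x)\le0\}$, with $P$ a real polynomial of degree at most $d$.

**Theorem 4.** *Let $b<1$ and $\alpha=0$, and suppose that $C>3$ or $L$ is an odd integer. For $0\le\mu<v$ and $m=\lfloor\mu/\epsilon\rfloor$,*
$$\lim_{\epsilon\to0}\epsilon\log_LN(\epsilon,m)=\lim_{\epsilon\to0}\epsilon\log_LB(\epsilon,m)=n(v-\mu),\qquad\lim_{\epsilon\to0}\epsilon\log_Ld(\epsilon)=v.$$
*For all other $C\ge1$ and $L>1$, the upper limits are at most these values, and the lower limits are at least one third of them.*

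**Proof of Theorem 4:** In Theorem 3, $\epsilon D\to v-\mu$ and $N_0$ is polynomial in $1/\epsilon$. This gives the upper bounds on $N$ and $B$, and Theorem 1 gives the lower bounds.

The sets $\{P\le0\}$, with $P$ in a linear space of functions, have VC dimension at most the dimension of that space [15]. For polynomials of degree at most $d$, this is at most $(d+1)^n$. Theorem 1 therefore gives $\liminf\epsilon\log_Ld(\epsilon)\ge v/\kappa$.

Conversely, by Jackson's theorem [16], a function on $X$ with Lipschitz constant $A$ is uniformly within $c_nA/d$ of a polynomial of degree at most $d$, where $c_n$ depends only on $n$. In Lemma 6 with $m=0$, we may thus take the $\hat V_k$ to be polynomials of degree at most $\lceil c_nCL^D/\delta\rceil$. By Lemma 1, one of $Z_0,\dots,Z_D$ is admissible. $\square$

**Example 1.** Consider planar $3$-Lipschitz systems with $b=0.9$ and $\alpha=0$, so that $v=0.81$. In the worst case, an explicit admissible set costs $3^{(1.62+o(1))/\epsilon}$ samples, and a polynomial description needs degree $3^{(0.81+o(1))/\epsilon}$. With $\lfloor0.405/\epsilon\rfloor$ online steps, the data exponent is halved. With $\lceil0.81/\epsilon\rceil$ steps, polynomially many samples suffice.

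## V. Conclusions

For the class $\mathcal F(C,L)$ on a cube with tightened constraints, implicit almost-invariant sets have polynomial cost in $1/\epsilon$, whereas explicit ones have exponential cost in both data and memory. We have determined the exact exponent of the trade-off between them when $\alpha=0$ and either $C>3$ or $L$ is an odd integer. In the other cases, our bounds do not identify the constant in the exponent. The lower bounds are worst-case statements: the hard systems depend on $\epsilon$, converge slowly, and are not smooth. The corresponding exponents for smooth systems remain open.
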